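# Sample Complexity, Assignments, and Peer Review

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reviewers differ in how they turn criteria scores into recommendations. Noothigattu, Shah and Procaccia proposed learning a single mapping for the community, and left open how much data this takes. We determine the minimax $L_1$ error in the following model. There are $n$ reviewers, drawn independently from a community, and each applies her own monotonic mapping, without noise, to $k$ papers. The $d\ge2$ criteria scores have a density bounded above and below on the unit cube. The target is the community's mean mapping or, under a regularity condition, its median mapping.

Under random assignment the optimal error has order $n^{-1/2}+(nk^{1+1/d})^{-1/(d+2)}$, whereas $L(1,1)$ aggregation has worst-case error at least of order $(nk)^{-1/(d+2)}$ for the median. If criteria scores are known before papers are assigned, the optimal error falls to $n^{-1/2}+(nk)^{-1/(d+1)}$ for every $k\ge2$. For the median, no adaptive questioning of reviewers can improve on this. For the mean it can, and we determine the optimal error up to one logarithmic factor.

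## 1 Introduction

A conference hears from each reviewer about only a few papers, yet it would like its decisions to reflect the values of a whole community. Reviewers who agree on how novel, sound and clear a paper is may still disagree on what these qualities add up to. Lee (2015) named this phenomenon *commensuration bias*.

Noothigattu, Shah and Procaccia (2021) proposed a remedy. They model each reviewer as a monotonic mapping from criteria scores to recommendations, and fit one monotonic mapping to all reviews. Within the family of $L(p,q)$ losses, three axioms single out $L(1,1)$. This method minimizes absolute deviations over the pooled reviews, and on complete data it returns the median recommendation. It has since been used by conferences and in admissions (Kitch and Shah, 2026).

The axioms do not say whether the result is close to what the community thinks. Noothigattu et al. raise this as an open problem. They point out that it is not ordinary isotonic regression, because the data are values of many different monotonic functions. We study the following question:

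> How many reviewers, and how many reviews from each, does it take to learn a community's mapping, and how should those reviews be collected and combined?

To see why the difference matters, suppose that every recommendation is "accept" or "reject", and that we want the fraction of the community that would accept a given paper. One review is a coin flip with constant variance. Now give one reviewer two papers whose scores are within $s$ of each other. Her mapping is monotonic, so on average she treats them differently with probability only $O(s)$. The difference between her recommendations is therefore an accurate measurement of the difference between the two fractions. A method that pools reviews discards this information.

Our main result gives the exact value of this information. Assume that reviewers are independent and follow their mappings exactly, and that the $d\ge2$ criteria have a density bounded above and below. For the median, assume also that opinions are spread regularly around it. Then $L_1$ error $\varepsilon$ requires order $\varepsilon^{-2}$ reviewers, and the total number of reviews must also reach the following order. These amounts suffice.

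| How reviews are collected | Median | Mean |
|---|---|---|
| One paper per reviewer | $\varepsilon^{-(d+2)}$ | $\varepsilon^{-(d+2)}$ |
| $k$ random papers per reviewer | $\varepsilon^{-(d+2)}k^{-1/d}$ | $\varepsilon^{-(d+2)}k^{-1/d}$ |
| $k\ge2$ papers, assigned knowing their criteria scores | $\varepsilon^{-(d+1)}$ | $\varepsilon^{-(d+1)}$ |
| Adaptive questions, $k\ge\log^2 n$ for each of $n$ reviewers | $\varepsilon^{-(d+1)}$ | $\varepsilon^{-d}$ |

For the median, which is the consensus that the axioms select, two well-chosen papers per reviewer are thus as good as any interview. For the mean, long enough interviews reduce the number of reviews to what it would be if everyone agreed. We also show that under random assignment $L(1,1)$ aggregation needs at least order $\varepsilon^{-(d+2)}$ reviews, however many come from each reviewer.

The closest statistical work treats disagreement as independent noise around one function. This includes the analysis of evaluator preferences by Kitch and Shah (2026) and the theory of multivariate isotonic regression (Han et al., 2019; Deng and Zhang, 2020). The optimal $L_1$ error from $N$ observations is then $N^{-1/(d+2)}$ (see Fokianos et al., 2020), which is our case $k=1$. Cai and Yuan (2011) estimate the mean of $n$ smooth random curves from $k$ noisy values each. Under random design, their rate depends on $k$ only through $nk$. With one criterion and binary recommendations our model becomes interval censoring, where a second observation at a random point is known to gain a logarithmic factor (Groeneboom and Wellner, 1992; Birgé, 1999).

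Our estimators use the telescoping sums of multilevel Monte Carlo (Heinrich, 1998; Heinrich and Sindambiwe, 1999; Giles, 2008). The benefit of evaluating one random function at two nearby points is also familiar from bandit optimization (Agarwal et al., 2010). What is new is that monotonicity alone can play the role of smoothness, that this works for medians and for a given pool of papers, and that the resulting rates cannot be improved.

## 2 Our Framework

Criteria scores lie in $\mathbb X=[0,1]^d$, where $d\ge2$, and recommendations lie in $[0,1]$. Let $\mathcal F$ be the set of measurable functions $\mathbb X\to[0,1]$ that are nondecreasing in each coordinate. A *community* is the law of a random function $g\in\mathcal F$.

Reviewers $1,\dots,n$ have independent mappings $g_1,\dots,g_n$ drawn from the community. Each evaluates $k$ criteria vectors $x_{ia}$ and reports $y_{ia}=g_i(x_{ia})$. The total number of reviews is $N=nk$, and we assume $n\ge2$. Papers are drawn, independently of the reviewers, from a distribution $\mu$ with density in $[1/\kappa,\kappa]$. The criteria may be correlated, and our methods need to know only $\kappa$.

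### 2.1 Consensus Mappings

Write $G(x,t)=\Pr[g(x)>t]$. We consider two targets $f$, both of which belong to $\mathcal F$.

The *mean mapping* is $f(x)=\mathbb E\,g(x)$. For this target we allow all communities.

The *median mapping* takes $f(x)$ to be the median of $g(x)$. For this target we fix $\gamma\in(0,1/4]$ and allow all *regular* communities, meaning that

$$\gamma\,|t-f(x)|\le\big|G(x,t)-\tfrac12\big|\le\gamma^{-1}|t-f(x)|\qquad\text{for all }x\in\mathbb X,\ t\in[0,1].\tag{1}$$

This holds for some $\gamma$ if the density of $g(x)$ is uniformly bounded above, and uniformly bounded below within a fixed distance of the median.

The *error* of an estimate $\widehat f\in\mathcal F$ is $\mathbb E\int_{\mathbb X}|\widehat f-f|\,dx$. Up to a factor $\kappa$, it is the expected mistake on a new paper. The *minimax error* $R$ is the infimum, over methods, of the worst error over allowed communities. Constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, $\kappa$ and $\gamma$.

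### 2.2 Assignments

We consider three ways for a program chair to collect reviews. In each she knows who wrote which review.

- **Random.** The $x_{ia}$ are independent draws from $\mu$.
- **Designed.** The chair receives $N$ independent papers from $\mu$ and sees their criteria scores. She then distributes them, $k$ to each reviewer. This fits objective criteria, such as grades and test scores in admissions.
- **Sequential.** The chair asks reviewers about any criteria vectors she likes, in any order and in light of all previous answers. Each reviewer answers at most $k$ questions.

## 3 Main Result

**Theorem 1.** *In the model of Section 2, the following hold.*

*(a) Under random assignment, for both targets and all $k\ge1$,*

$$R\asymp n^{-1/2}+\big(nk^{1+1/d}\big)^{-1/(d+2)}.$$

*(b) Under designed assignment, for both targets, $R\asymp n^{-1/(d+2)}$ if $k=1$, and*

$$R\asymp n^{-1/2}+N^{-1/(d+1)}\qquad\text{if }k\ge2.$$

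*(c) Under sequential questioning, for the median and all $k\ge2$, we still have $R\asymp n^{-1/2}+N^{-1/(d+1)}$.*

*(d) Under sequential questioning, for the mean and all $k\ge2$, we have $\varepsilon_\star\lesssim R\lesssim\varepsilon_\star\log n$, where*

$$\varepsilon_\star=n^{-1/2}+N^{-1/d}+(n2^k)^{-1/(d+1)}.$$

*If $k\ge\log^2n$, then $R\asymp\varepsilon_\star$.*

Part (a) says that a reviewer's load has increasing returns: $k$ reviews by one person are worth $k^{1+1/d}$ reviews by different people, until the term $n^{-1/2}$ takes over. Even with the best load, however, random assignment needs order $\varepsilon^{-(d+1)-1/(d+1)}$ reviews. Part (b) beats this with $k=2$.

We begin with the upper bounds.

### 3.1 The Rates Are Achievable

For a cube $Q$, let $Q^-$ and $Q^+$ be its lowest and highest corners, and put $\operatorname{osc}_Qf=f(Q^+)-f(Q^-)$. The cubes of a grid of side $s$ form at most $ds^{1-d}$ diagonal chains, and oscillations telescope along each chain. Hence

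$$\sum_Q s^d\operatorname{osc}_Qf\le ds\qquad\text{for every }f\in\mathcal F.\tag{2}$$

Fix powers of $1/2$, $s_0\ge\dots\ge s_L=h$, and positive integers $m_0,\dots,m_L$. We call the dyadic cubes of side $h$ *cells*. For a cell $Q$, let $Q_\ell$ be the dyadic cube of side $s_\ell$ that contains it. A *ladder* for $Q$ consists of the following data.

- Rung $0$ has $m_0$ reviews $(x,y)$, with $x\sim\mu(\cdot\mid Q_0)$.
- Rung $\ell\ge1$ has $m_\ell$ pairs of reviews $(x,y),(x',y')$. Each pair is written by one reviewer, with $x\sim\mu(\cdot\mid Q_\ell)$ and $x'\sim\mu(\cdot\mid Q_{\ell-1})$.

Within a rung, the reviewers are distinct, and all points and mappings are independent. Different rungs and ladders may depend on each other arbitrarily. Define

$$\widehat G(Q,t)=\frac1{m_0}\sum_{\text{rung }0}\mathbf 1\{y>t\}+\sum_{\ell=1}^L\frac1{m_\ell}\sum_{\text{rung }\ell}\big(\mathbf 1\{y>t\}-\mathbf 1\{y'>t\}\big).$$

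On $Q$, let $\widetilde f$ equal $\int_0^1\widehat G(Q,t)\,dt$, clipped to $[0,1]$, for the mean. For the median, let it equal $\int_0^1\mathbf 1\{\widehat G(Q,t)>1/2\}\,dt$. Finally, let $\widehat f$ be a function in $\mathcal F$, constant on cells, that is closest to $\widetilde f$ in $L_1$. This last step is a linear program.

**Lemma 2.** *Given a ladder for every cell, the error of $\widehat f$ for either target is*

$$\lesssim\ h+m_0^{-1/2}+\sum_{\ell=1}^L\sqrt{\frac{s_{\ell-1}}{m_\ell}}+\Big(\sum_{\ell=1}^Lm_\ell^{-1/2}\Big)^2.\tag{3}$$

**Proof.** By (2), $f$ is within $dh$ of a member of $\mathcal F$ that is constant on cells. So $\|\widehat f-f\|_1\le2\|\widetilde f-f\|_1+dh$, and it suffices to analyze $\widetilde f$.

Fix a cell $Q$. The expectations of the rungs telescope to the $\mu$-average of $G(\cdot,t)$ over $Q$. Therefore

$$G(Q^-,t)\le\mathbb E\,\widehat G(Q,t)\le G(Q^+,t).\tag{4}$$

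A term of rung $\ell\ge1$ vanishes unless its reviewer has $g(Q_{\ell-1}^-)\le t<g(Q_{\ell-1}^+)$. This event has probability

$$p_\ell(t)=G(Q_{\ell-1}^+,t)-G(Q_{\ell-1}^-,t).$$

Consider $m$ independent variables bounded by $1$, each nonzero with probability at most $p$. Their centered sum has fourth moment $\lesssim mp+m^2p^2$, so their centered average has $L_4$ norm $\lesssim\sqrt{p/m}+1/m$. Let $\beta$ be the last term of (3), and let $D(t)=\widehat G(Q,t)-\mathbb E\,\widehat G(Q,t)$. Minkowski's inequality gives

$$\big(\mathbb E\,D(t)^4\big)^{1/4}\lesssim m_0^{-1/2}+\beta+\sum_{\ell\ge1}\sqrt{p_\ell(t)/m_\ell}.\tag{5}$$

Put $\omega_\ell=\operatorname{osc}_{Q_{\ell-1}}f$ and

$$\rho=m_0^{-1/2}+\beta+\sum_{\ell\ge1}\sqrt{\omega_\ell/m_\ell}.$$

We claim that $\mathbb E|\widetilde f(x)-f(x)|\lesssim\operatorname{osc}_Qf+\rho$ for all $x\in Q$.

*Mean.* Here $\int_0^1p_\ell(t)\,dt=\omega_\ell$. The claim follows by integrating (4) and (5) over $t$ and applying Jensen's inequality.

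*Median.* Let $u$ be the distance from $t$ to the interval $[f(Q^-),f(Q^+)]$, and suppose $u>0$. By (4) and the lower bound in (1), $\mathbb E\,\widehat G(Q,t)$ lies on the correct side of $1/2$, with margin at least $\gamma u$. By the upper bound in (1), $p_\ell(t)\le(\omega_\ell+2u)/\gamma$. So the right side of (5) is $\lesssim\rho+\sqrt{\rho u}$.

By Markov's inequality, $\widehat G(Q,t)$ falls on the wrong side of $1/2$ with probability $\lesssim\min\{1,(\rho/u)^2\}$. Integrating over $t$ on both sides of the interval contributes $\lesssim\rho$. The interval itself contributes at most $\operatorname{osc}_Qf$. This proves the claim.

Averaging the claim over $x$, using (2) and Jensen's inequality, gives (3). ∎

We will fill rungs with the first suitable items of an i.i.d. sequence, and set $\widetilde f=0$ on a cell whose ladder cannot be filled. Comparison with an infinitely long sequence shows that this adds at most a constant times the failure probability to the error.

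In the next three lemmas, $\varepsilon$ denotes the rate claimed in the corresponding part of Theorem 1. We may assume that it is below any given constant, since the error never exceeds $1$. Unless stated otherwise, $h$ is the power of $1/2$ in $(\varepsilon/2,\varepsilon]$.

**Lemma 3.** *The upper bound in Theorem 1(a) holds.*

**Proof.** If $k=1$, use rung $0$ alone, with $s_0=h$ and $m_0\asymp nh^d\asymp\varepsilon^{-2}$.

Let $k\ge2$ and put $\delta=k^{-1/d}$, so that $\varepsilon=n^{-1/2}+(\delta/N)^{1/(d+2)}$. Let $s_0$ be the power of $1/2$ in $(\delta/2,\delta]$. A reviewer has a paper in a given cube of side $s_0$ with probability $\gtrsim1$. Using the first such paper of each reviewer, we can take $m_0\asymp n$. If $\delta\le\varepsilon$, set $h=s_0$ and use this rung alone.

Otherwise add a rung with $s_1=h$. Call a reviewer suitable if her first $\lfloor k/2\rfloor$ papers include one in $Q$ and her other papers include one in $Q_0$. Her pair consists of the first such paper from each part. She is suitable with probability $\gtrsim kh^d$, so we can take $m_1\asymp Nh^d\gtrsim\delta/\varepsilon^2$. Then $\sqrt{s_0/m_1}\lesssim\varepsilon$ and $1/m_1\lesssim\varepsilon^2/\delta\le\varepsilon$. Thus (3) is $\lesssim\varepsilon$.

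In all cases, choose each $m_\ell$ to be at most half the expected number of suitable reviewers. That expectation is $\gtrsim1/\varepsilon$, so by a Chernoff bound the failure probability is $\lesssim\varepsilon$. ∎

With a designed assignment we can use every scale. Most reviewers compare very similar papers, and a few compare distant ones.

**Lemma 4.** *The upper bounds in Theorem 1(b) and (c) hold.*

**Proof.** The case $k=1$ follows from Lemma 3. A sequential chair can draw her own pool of papers, so it suffices to treat designed assignment with $k\ge2$.

Let $s_\ell=2^{-\ell}$ and $s_L=h$. For each $\ell$, set aside two batches of

$$N_\ell=\big\lfloor N(h/s_\ell)^{1/2}/8\big\rfloor$$

papers, without looking at their scores. Since $\sum_\ell(h/s_\ell)^{1/2}<3.5$, the batches can be disjoint. Put

$$m_\ell=\min\big\{n,\ \lfloor N_\ell s_\ell^d/(2\kappa)\rfloor\big\}.$$

For every dyadic cube of side $s_\ell$, take the first $m_\ell$ papers of the first batch that lie in it. For $\ell\ge1$, each of these papers needs a partner. For every cube of side $s_{\ell-1}$, take the first $2^dm_\ell$ papers of the second batch that lie in it, and deal them to its $2^d$ children in a fixed order.

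Each request is for at most half the expected supply, and every expected supply is $\gtrsim Nh^d\gtrsim1/\varepsilon$. There are $\lesssim\varepsilon^{-d}$ requests. By Chernoff and union bounds, all succeed except with probability $\lesssim\varepsilon$.

We have formed at most $N/4\le n\lfloor k/2\rfloor$ groups, each a single paper or a pair. List them cube by cube and hand them to the reviewers cyclically. Nobody receives more than $k$ papers. Since $m_\ell\le n$, the groups of one cube go to distinct reviewers. Fill the remaining slots with the unused papers. Every cell now has a ladder.

To evaluate (3), note that $1/N\le\varepsilon^{d+1}$, that $L\lesssim\log n$, and that

$$\frac1{m_\ell}\lesssim\frac1n+\frac{s_\ell^{1/2-d}}{Nh^{1/2}}.$$

Since $d\ge2$, we get $m_0^{-1/2}\lesssim\varepsilon$. Summing geometric series also gives

$$\sum_{\ell\ge1}\sqrt{\frac{s_{\ell-1}}{m_\ell}}\lesssim\frac1{\sqrt n}+\sqrt{\frac{h^{1-d}}N}\lesssim\varepsilon,\qquad\Big(\sum_{\ell\ge1}m_\ell^{-1/2}\Big)^2\lesssim\frac{L^2}n+\frac1{Nh^d}\lesssim\varepsilon.\quad∎$$

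**Lemma 5.** *The upper bounds in Theorem 1(d) hold.*

Most pairs in a ladder contribute zero, because the reviewer puts both papers on the same side of the threshold. A sequential chair can avoid this waste. She locates the reviewer's boundary by bisection and then follows it, at three questions per step. The proof is in Appendix A.1.

### 3.2 The Rates Cannot Be Improved

We give the ideas here and the full proofs in Appendix A. Each construction hides one bit in every cell of a grid.

#### 3.2.1 Random assignment

**Lemma 6.** *The lower bound in Theorem 1(a) holds. The bound $R\gtrsim n^{-1/2}$ holds for both targets under all three ways of collecting reviews.*

A reviewer's other papers are typically at distance $\delta=k^{-1/d}$ from a given one. We want them to reveal no more than this distance suggests. The obvious construction, in which all reviewers rank papers alike and differ only in leniency, leaks too much: two distant papers of nearly equal rank act like a close pair.

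We instead make each reviewer's acceptance boundary randomly rough at every scale below $\delta$. Each paper then has a source of randomness that affects none of her other papers. The roughness must decay with the scale to preserve monotonicity. When $d\ge2$, close pairs are rare enough that this decay costs only a constant.

#### 3.2.2 Designed assignment and sequential questioning

**Lemma 7.** *The lower bounds in Theorem 1(b), (c) and (d) hold.*

To move the median by $\varepsilon$, it suffices to change the opinions of the $O(\varepsilon)$ fraction of reviewers who are close to it. These can be the same people in every cell. Even if the chair knows who they are, they answer only $O(\varepsilon N)$ questions, and there are order $\varepsilon^{-d}$ bits to find. To move the mean equally far, such a small group would have to make large changes in every cell, which monotonicity prevents. This is why adaptivity helps for one target and not for the other.

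## 4 Implications for $L(1,1)$ Aggregation

Call a method *pooled* if it depends only on the multiset of pairs $(x_{ia},y_{ia})$. Every $L(p,p)$ aggregation method is pooled.

Recall that $L(1,1)$ aggregation minimizes $\sum_{i,a}|y_{ia}-\widehat f(x_{ia})|$ over monotonic functions, breaking ties by the smallest empirical $L_2$ norm. We extend it to new papers by letting $\widehat f(x)$ be the largest fitted value at a reviewed point below $x$, or $0$ if there is none.

Under random assignment, $L(1,1)$ aggregation is consistent for the median of a regular community as $n\to\infty$. Indeed, by (2), $\mathcal F$ is covered by finitely many $L_1$ brackets of any given width. The average loss over the reviews therefore converges to its expectation, uniformly over $\mathcal F$. By (1), the expected loss of any $f'\in\mathcal F$ exceeds that of $f$ by at least $\gamma\int(f'-f)^2d\mu$.

It does not, however, enjoy the increasing returns of Theorem 1(a).

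**Theorem 8.** *Under random assignment, each of the following has worst-case error $\gtrsim n^{-1/2}+N^{-1/(d+2)}$:*

*(i) every pooled method, for the mean, even over communities whose recommendations are all $0$ or $1$;*

*(ii) $L(1,1)$ aggregation, for the median, over regular communities.*

The ratio of this bound to the minimax error diverges whenever $k\to\infty$ and $k=o(n^{d/2})$. The proof is in Appendix B. We do not determine the exact rate of $L(1,1)$ aggregation.

## 5 Discussion

Noothigattu et al. observed that their axioms lead to a method that ignores who wrote which review. They also set aside the option of modeling individual reviewers, as each writes too few reviews. Our results show that a reviewer's identity can be valuable even when her mapping cannot be learned. With a designed assignment, two reviews per person change the exponent of the sample complexity.

There is no formal conflict with the axioms. They constrain only profiles in which everyone reviews the same papers, with the same criteria scores. Such profiles have probability zero under random or designed assignment, and one may run $L(1,1)$ aggregation on them. We make no claim about incentives elsewhere. Barceló et al. (2022) show that the axioms can fail for $L(p,q)$ aggregation once criteria scores are subjective.

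The gains depend on our assumptions. If each recommendation also carried independent noise of constant variance, the classical lower bound for isotonic regression would apply again. Our criteria are continuous and our constants depend on $d$, so the theorems do not predict the gain at a particular conference with a coarse scale.

Two natural problems remain. One is to remove the logarithmic gap in Theorem 1(d) for short interviews. The other is to find the minimax error when the chair has only noisy predictions of the criteria scores, as she might after a first phase of reviewing.

## Appendix A. Proof of Theorem 1

Theorem 1 is the union of Lemmas 3–7. We prove the three that remain. An *up-set* is a set whose indicator is monotonic.

### A.1 Proof of Lemma 5

Let $\varepsilon=\varepsilon_\star$, $s_\ell=2^{-\ell}$ and $h=s_L$, so that $L\lesssim\log n$. For each reviewer independently, draw $t$ uniformly from $[0,1]$ and consider the up-set $U=\{x:g(x)>t\}$. Then $\mathbb E\,\mathbf 1_U=f$, and one question decides whether a point is in $U$. Extend $U$ to $\mathbb R^d$ by clipping coordinates to $[0,1]$.

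Call a dyadic cube $Q\subseteq\mathbb X$ *cut* if $Q^+\in U$ and $Q^-\notin U$. On any other cube, $\mathbf 1_U$ is constant. By (2), the cut cubes of side $s_\ell$ have total volume at most $ds_\ell$.

*Locating cut cubes.* Write $\mathbf e=(1,\dots,1)$. The highest corner of a cube of side $s_\ell$ has the form $s_\ell(z+j\mathbf e)$, where $j\in\{1,\dots,2^\ell\}$ and

$$z\in\{1-2^\ell,\dots,2^\ell-1\}^{d-1}\times\{0\}.$$

Call $z$ a *line*. There are $J_\ell\lesssim s_\ell^{1-d}$ lines. Let $T(z)$ be the least $j<2^\ell$ with $s_\ell(z+j\mathbf e)\in U$, or $2^\ell$ if there is none. The only cube on line $z$ that can be cut is the one with $j=T(z)$.

Bisection finds $T(z)$ with $\ell$ questions. If $z'$ is obtained by increasing one coordinate of $z$ by $1$, monotonicity gives

$$T(z')\le T(z)\le T(z')+1.$$

So, once $T$ is known on a line, one more question finds it on an adjacent line.

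*The interview.* To *examine* a cube is to ask about two independent uniform points $x,x'$ in it. Cubes outside $\mathbb X$ are skipped. Choose probabilities $\pi_0,\dots,\pi_{L-1}$ with sum $1/2$ and

$$\pi_\ell\gtrsim\max\{s_\ell^{1/2},\ (h/s_\ell)^{1/2},\ 1/L\}.$$

With probability $1/2$, ask about one uniform point $x\in\mathbb X$ and record the constant function $Z=2\cdot\mathbf 1_U(x)$. With probability $\pi_\ell$, work at level $\ell$, as follows.

- If $k\ge2\ell+6$, take a fixed path that visits every line once by adjacent steps. Split it into blocks of $\lfloor k/6\rfloor$ lines, the last possibly shorter, and choose a block uniformly. Find $T$ along the block and examine the corresponding cubes. This takes at most $\ell+3\lfloor k/6\rfloor\le k$ questions.
- Otherwise choose one line uniformly and perform $r=\min\{\ell,k-2\}$ bisection steps. Examine one of the $2^{\ell-r}$ remaining candidates, chosen uniformly.

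Given $U$, every cut cube of level $\ell$ is examined with the same known probability $q_\ell$, which includes the factor $\pi_\ell$. Put $k'=k$ if $k\ge2L+6$, and $k'=1$ otherwise. In both cases of the interview,

$$\frac1{q_\ell}\lesssim\frac1{\pi_\ell}\Big(1+\frac{s_\ell^{1-d}}{k'}+\frac{s_\ell^{-d}}{2^k}\Big).\tag{6}$$

At level $\ell$, record the function

$$Z=\frac{2^d}{q_\ell}\sum_{\text{examined }Q}\big(\mathbf 1_U(x)-\mathbf 1_U(x')\big)\,\mathbf 1_{Q'},$$

where $Q'$ is the child of $Q$ that contains $x$. Only cut cubes contribute.

*The estimate.* Let $P_\ell$ be the operator that averages over cubes of side $s_\ell$. Then

$$\mathbb E[Z\mid U]=P_0\mathbf 1_U+\sum_{\ell<L}(P_{\ell+1}-P_\ell)\mathbf 1_U=P_L\mathbf 1_U.$$

The cubes examined in one interview are disjoint. Hence (6) gives

$$\mathbb E\|Z\|_2^2\lesssim1+\sum_{\ell<L}\frac{s_\ell}{q_\ell}\lesssim1+\frac E{k'}+\frac{h^{1-d}}{2^k},\qquad E=\begin{cases}L^2,&d=2,\\ h^{2-d},&d\ge3.\end{cases}$$

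Let $\widetilde f$ be the average of the $n$ independent functions $Z$, and make it monotonic as in Lemma 2. By (2), $\|P_Lf-f\|_1\le dh$. So the square of the error is

$$\lesssim h^2+\frac1n+\frac E{nk'}+\frac{h^{1-d}}{n2^k}\lesssim\varepsilon^2+\frac E{nk'}.$$

If $d=2$, the last term is at most $L^2\varepsilon^2/k'$. If $d\ge3$, it is $\lesssim(k/k')\varepsilon^2$, and $k/k'\le2L+6$. In either case the error is $\lesssim\varepsilon\log n$. If $k\ge\log^2n$, then for large $n$ we have $k'=k\gtrsim L^2$, and the error is $\lesssim\varepsilon$. ∎

### A.2 Tools for the Lower Bounds

Partition $\mathbb X$ into $M^d$ cells of side $1/M$. Index them by $\{0,\dots,M-1\}^d$, and let $|Q|$ be the sum of the indices of $Q$. Given one bit $b_Q$ for each cell, define

$$\theta=\frac1{4dM},\qquad S_b(x)=\theta\,(|Q|+b_Q)\quad\text{for }x\in Q.$$

For every $b$, the function $S_b$ is monotonic and takes values in $[0,1/4]$. We write $S_0$ when all bits are zero.

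Let $\Delta_Q(b)$ be the total variation distance between the laws of the data under $b$ and under $b$ with bit $Q$ flipped. The following is Assouad's argument (see Tsybakov, 2009).

**Claim 1.** *Suppose that on each cell $Q$ in a collection covering at least half of $\mathbb X$, the target is $f_0+\alpha b_Q$, where $f_0$ does not depend on $b$. Suppose that the average of $\Delta_Q(b)$, over these cells and over $b$, is at most $1/2$. Then every method has error at least $\alpha/8$ for some $b$.*

**Proof.** Draw $b$ uniformly. For $x\in Q$ and $f_0(x)<t<f_0(x)+\alpha$, the indicator $\mathbf 1\{\widehat f(x)>t\}$ is a test for $b_Q$. It errs with probability at least $(1-\mathbb E_b\Delta_Q(b))/2$. Integrate over $t$ and $x$, using

$$|\widehat f-f|=\int\big|\mathbf 1\{\widehat f>t\}-\mathbf 1\{f>t\}\big|\,dt.\quad∎$$

The next construction handles both targets at once. Given a random up-set $U$, define its *lift* to be the community

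$$g=W+\tfrac14\mathbf 1_U,$$

where $W$ is uniform on $[0,3/4]$ and independent of $U$.

**Claim 2.** *The lift is regular. Its mean and median mappings both equal $\frac38+\frac14\Pr[x\in U]$.*

**Proof.** The mean is immediate. For $t\in[1/4,3/4]$,

$$G(x,t)=1-\tfrac43\big(t-\tfrac14\Pr[x\in U]\big).$$

This identifies the median, which lies in $[3/8,5/8]$. The density of $g(x)$ is at most $4/3$ everywhere, and equals $4/3$ within $1/8$ of the median. Since $|t-f(x)|\le5/8$, condition (1) holds with $\gamma=1/4$. ∎

We also use the squared Hellinger distance $H^2=\int(\sqrt p-\sqrt q)^2$. It satisfies $\mathrm{TV}^2\le H^2\le2\,\mathrm{TV}$, is subadditive over independent samples, and can only increase when more data are revealed.

### A.3 Proof of Lemma 6

For the term $n^{-1/2}$, let $U$ be $\mathbb X$ with probability $p$ and empty otherwise, and take the lift. Compare $p=1/2$ with $p=1/2+1/(4\sqrt n)$. Even if all $n$ mappings are observed in full, the total variation distance is at most $1/2$. The targets differ everywhere by $1/(16\sqrt n)$. The two-point version of Claim 1 gives $R\gtrsim n^{-1/2}$.

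*The construction.* Put $\delta=k^{-1/d}$. For $\ell\ge0$, define

$$r_\ell=\delta2^{-\ell},\qquad a_\ell=\frac{\delta\,2^{-3\ell/2}}{28d}.$$

For $z\in r_\ell\mathbb Z^d$, let $\phi_{\ell,z}(x)=\prod_j(1-|x_j-z_j|/r_\ell)_+$. Let the variables $\eta_{\ell,z}$ be independent, with density $(1-|u|)_+$. Define

$$\Psi_b(x)=\frac18+\frac1{4d}\sum_jx_j+S_b(x)+\sum_{\ell\ge0}a_\ell\sum_z\eta_{\ell,z}\,\phi_{\ell,z}(x).$$

The inner sum over $z$ is a multilinear interpolation of values in $[-1,1]$. It is bounded by $1$ and is $(2/r_\ell)$-Lipschitz in each coordinate. Since $\sum_\ell2a_\ell/r_\ell\le1/(4d)$ and $\sum_\ell a_\ell<1/8$, the function $\Psi_b$ is monotonic and takes values in $[0,1]$.

Let $V$ be independent and uniform on $[0,1]$, let $U=\{x:\Psi_b(x)\ge V\}$, and take the lift. Then $\Pr[x\in U]=\mathbb E\,\Psi_b(x)$. So the target has the form required by Claim 1, with $\alpha=\theta/4$.

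Fix a cell $Q$ and all bits except $b_Q$. Consider one reviewer, and condition on her $k$ points. Let $D_a$ be the $\ell_\infty$ distance from her $a$th point to the nearest of her other points, with $D_a=\infty$ if $k=1$.

**Claim 3.** *The laws of her recommendations under $b_Q=0$ and $b_Q=1$ satisfy*

$$H^2\lesssim\frac{\theta^2}\delta\sum_{a:\,x_a\in Q}\max\{1,\delta/D_a\}^{3/2}.$$

**Proof.** If she has no point in $Q$, the laws coincide.

Suppose she has at least two points in $Q$. Flipping the bit changes her answer at a given one of them only if $V$ lies in an interval of length $\theta$. So each such point contributes at most $2\theta$ to $H^2$. Each also has $D_a\le1/M=4d\theta$, and therefore $\theta\lesssim\theta^2/D_a$. This implies the claim.

Suppose she has exactly one point $x$ in $Q$, with distance $D$ to the nearest other point. Let $\ell$ be the least index with $2r_\ell\le D$, and let $z$ be a point of $r_\ell\mathbb Z^d$ nearest to $x$. Then $\phi_{\ell,z}$ vanishes at all her other points. Moreover, $r_\ell\ge\min\{\delta,D/4\}$, so

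$$\sigma:=a_\ell\,\phi_{\ell,z}(x)\ge2^{-d}a_\ell\gtrsim\delta\min\{1,D/\delta\}^{3/2}.$$

Reveal $W$, $V$ and every $\eta$ except $\eta_{\ell,z}$. Her other recommendations are now determined, and do not depend on $b_Q$. The indicator $\mathbf 1_U(x)$ is Bernoulli with parameter

$$K\big((A+\theta b_Q-V)/\sigma\big).$$

Here $K$ is the distribution function of $\eta_{\ell,z}$, and $A$ depends on neither $V$ nor $b_Q$.

Both $\sqrt K$ and $\sqrt{1-K}$ are Lipschitz. So the conditional squared Hellinger distance is $\lesssim\min\{1,\theta^2/\sigma^2\}$. It is zero unless $V$ lies in an interval of length $2\sigma+\theta$. Averaging over $V$ gives $H^2\lesssim\theta^2/\sigma$, as required. ∎

Given $x_a$, a union bound gives $\Pr[D_a<r]\le k\kappa(2r)^d\lesssim(r/\delta)^d$. Since $d\ge2>3/2$,

$$\mathbb E\big[\max\{1,\delta/D_a\}^{3/2}\,\big|\,x_a\big]\lesssim1.$$

Average Claim 3 over the points and sum over the reviewers. We obtain

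$$\Delta_Q(b)^2\lesssim\frac{N\theta^2}{\delta M^d}\lesssim\frac N{\delta M^{d+2}}.$$

Take $M=\lceil C(N/\delta)^{1/(d+2)}\rceil$ for a large constant $C$. Claim 1 then gives

$$R\gtrsim\theta\asymp(\delta/N)^{1/(d+2)}=(nk^{1+1/d})^{-1/(d+2)}.\quad∎$$

### A.4 Proof of Lemma 7

The term $n^{-1/2}$ is covered by Lemma 6. Call a question *revealing for $Q$* if flipping $b_Q$ would change its answer. Couple the runs under $b$ and under the flipped vector by using the same randomness. They coincide until a revealing question is asked. Consequently,

$$\sum_Q\Delta_Q(b)\le\mathbb E_b\big[\text{number of cells for which a revealing question is asked}\big].\tag{7}$$

Claim 1 applies whenever the right side is at most $M^d/2$ for all $b$.

*The median, under sequential questioning.* Let $W$ be uniform on $[0,3/4]$. Call a reviewer *pivotal* if $|W-3/8|\le2\theta$. Give pivotal reviewers the mapping $W+S_b$, and all others the mapping $W+S_0$.

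Consider a cell with $b_Q=1$, and write $u=t-(3/8+S_b(x))$. For $-2\theta\le u\le\theta$ we have $G(x,t)=1/2-4u/3$. For every $u$, the value $G(x,t)$ lies between $1/2-4(u+\theta)/3$ and $1/2-4u/3$, both clipped to $[0,1]$. On a cell with $b_Q=0$, the variable $g(x)$ is uniform. It follows that the median is $3/8+S_b$, and that (1) holds with $\gamma=1/4$.

Only questions to pivotal reviewers can be revealing. Their expected number is at most $16\theta N/3$. Taking $M=\lceil CN^{1/(d+1)}\rceil$ in (7) gives $R\gtrsim N^{-1/(d+1)}$. This proves (c), and also (b) for the median when $k\ge2$.

*The mean, under designed assignment.* Let $U=\{x:1/4+S_b(x)\ge V\}$, with $V$ uniform on $[0,1]$, and let $g=\mathbf 1_U$. The mean is $1/4+S_b$.

A question about a point of $Q$ is revealing only if the reviewer's $V$ lies in a fixed interval $I_Q$ of length $\theta$. The assignment is independent of the reviewers, so the right side of (7) is at most $N\theta$. Again $R\gtrsim N^{-1/(d+1)}$.

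*Designed assignment with $k=1$.* Use the lift of the same $U$, and condition on the assignment. The variables $\mathbf 1_U(x_{i1})$ are independent Bernoulli variables with parameters in $[1/4,1/2]$. Each review in $Q$ contributes $\lesssim\theta^2$ to the squared Hellinger distance for bit $Q$. Hence $\sum_Q\Delta_Q(b)^2\lesssim n\theta^2$. Taking $M=\lceil Cn^{1/(d+2)}\rceil$ gives $R\gtrsim n^{-1/(d+2)}$ for both targets.

*The mean, under sequential questioning.* Use $g=\mathbf 1_U$ again. Fix $b$, the chair's randomness, and the values $V_j$ for all $j\ne i$. The run then depends on $V_i$ only through at most $k$ binary answers.

Over all values of $V_i$, reviewer $i$ can therefore be asked about fewer than $2^k$ different points. Each of them is revealing with probability at most $\theta$. The right side of (7) is thus at most $n2^k\theta$, and $M=\lceil(n2^k)^{1/(d+1)}\rceil$ gives $R\gtrsim(n2^k)^{-1/(d+1)}$.

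Finally, let every reviewer have the mapping $S_b$. The right side of (7) is at most $N$, and $M=\lceil(2N)^{1/d}\rceil$ gives $R\gtrsim N^{-1/d}$. ∎

## Appendix B. Proof of Theorem 8

The term $n^{-1/2}$ follows as in Lemma 6, using $g=\mathbf 1_U$ in part (i). We may therefore assume that $n$ exceeds a large constant.

We need a standard property of isotonic medians (see Jordan et al., 2019).

**Claim 4.** *Under $L(1,1)$ aggregation, the set $\{\widehat f>t\}$ depends only on the multiset of pairs $(x_{ia},\mathbf 1\{y_{ia}>t\})$.*

**Proof.** The loss of a function $f'$ equals

$$\int\sum_{i,a}\big|\mathbf 1\{y_{ia}>t\}-\mathbf 1\{f'(x_{ia})>t\}\big|\,dt.$$

For each $t$, the up-sets of the sample that minimize the integrand are closed under union and intersection. Let $U_t$ be the smallest one. The cost of including a point is nondecreasing in $t$, so the sets $U_t$ decrease with $t$.

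The function with these superlevel sets is therefore the pointwise least minimizer on the sample. It is nonnegative, so the tie-breaking rule selects it. For $t\ge0$, the extension to $\mathbb X$ replaces $U_t$ by the up-set that it generates. ∎

Let $M$ be even and let $A=\{x:x_1<1/2\}$. Define $\varphi_b=0$ on $A$ and $\varphi_b=1/4+S_b$ elsewhere. Put $U=\{x:\varphi_b(x)\ge V\}$, with $V$ uniform on $(0,1]$. For (i) take $g=\mathbf 1_U$, and for (ii) take the lift. We apply Claim 1 to the cells outside $A$.

Fix such a cell $Q$. In case (ii), fix also a threshold $t$ between the two possible values of the target on $Q$. By Claim 4, the test in the proof of Claim 1 uses only the pooled *labels* $\mathbf 1\{y_{ia}>t\}$. It therefore suffices to bound the total variation distance for these data.

In case (ii), call a reviewer *active* if $t-1/4<W\le t$, which has probability $1/3$. An active reviewer's labels are given by $\mathbf 1_U$. The labels of other reviewers do not depend on $b$. In case (i), everyone is active and the labels are the recommendations.

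Reveal all values of $V$ and $W$. Reveal also, with their authors, all points and labels except those of active reviewers that lie in $Q\cup A$. The law of this information does not depend on $b_Q$.

Given this information, each remaining review lies in $Q$ independently with probability

$$\pi=\frac{\mu(Q)}{\mu(Q)+\mu(A)}\asymp M^{-d},$$

which is at most $1/2$ for large $M$. Otherwise it lies in $A$ and has label $0$. The pooled remaining data can be generated, without knowing $b_Q$, from the numbers of ones and zeros in $Q$.

Sort the remaining reviews by the label their author would give on $Q$. Let $N_1$ count those for which it is $1$ under both values of $b_Q$. Let $N_0$ count those for which it is $0$ under both, and let $N_*$ count the rest. The two numbers observed in $Q$ have law

$$\operatorname{Bin}(N_1+b_QN_*,\ \pi)\otimes\operatorname{Bin}(N_0+(1-b_Q)N_*,\ \pi).$$

By unimodality, $\operatorname{Bin}(j,\pi)$ and $\operatorname{Bin}(j+1,\pi)$ are at total variation distance $\pi$ times the largest atom of $\operatorname{Bin}(j,\pi)$. This is $\lesssim\sqrt{\pi/j}$. By the triangle inequality, the conditional distance between the two hypotheses is

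$$\lesssim N_*\sqrt{\pi/\min\{N_0,N_1\}}.$$

Each of $N_0$ and $N_1$ is a sum of $n$ independent variables in $[0,k]$ with mean $\gtrsim k$. For large $n$, both are $\gtrsim N$ with probability at least $0.9$. Also $\mathbb E N_*\le N\theta$. Therefore

$$\Delta_Q(b)\le0.1+O\big(\theta\sqrt{NM^{-d}}\big).$$

This is at most $1/2$ when $M=2\lceil CN^{1/(d+2)}\rceil$ for a large constant $C$. Claim 1 gives error $\gtrsim\theta\asymp N^{-1/(d+2)}$ in both cases. ∎
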